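# Learning-Augmented Control under Saturation: Tight Consistency–Robustness Trade-offs for Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear quadratic control with untrusted predictions when the inputs are bounded, the plant is stabilizable with spectral radius one, and the bounded disturbance may slightly exceed the actuator's authority. Let $T$ be the horizon, $k$ the prediction window, and $d$ the size of the largest Jordan block on the unit circle. Costs are measured relative to the offline optimum plus $T$. We prove that every policy with consistency $\alpha\ge1$ and robustness $\beta\ge\alpha$ satisfies
$$\alpha\gtrsim\big(T/\max\{k,T^{1/(2d+1)}\}\big)^{2d-1},\qquad \alpha^2\beta^{2d-1}\gtrsim T^{2d(2d-1)}.$$
A new tapered projection controller attains every such pair up to constants, under two conditions. The input must enter each unit-circle Jordan chain only at its head, as it does in every single-input plant, and the eigenvalues of the largest such blocks must be roots of unity. For the saturated double integrator, the frontier is $\alpha^2\beta^3\asymp T^{12}$ and the optimal robustness is $\Theta(T^{12/5})$. The root-of-unity condition cannot be dropped. For a single-input plant whose largest unit-circle blocks are one conjugate pair of size two at a badly approximable angle, the optimal robustness is $\Theta(T^{8/3})$.

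## I. Introduction

A controller that receives machine-learned forecasts should perform well when they are right (**consistency**) and acceptably when they are wrong (**robustness**). For unconstrained linear quadratic control (LQC), exact forecasts give near-optimal cost with a short window [3], and untrusted ones can be handled by tuning a confidence parameter [2]. Li [1] extended this approach to constrained nonlinear Model Predictive Control (MPC). In the regime where the optimal cost is $\Omega(T)$, that work reports a competitive ratio that is always bounded and tends to one for exact predictions, using a window $k=\Theta(\log T)$.

That analysis relies on decaying perturbation bounds, which say that optimal trajectories forget old errors. Lin et al. [4] use such bounds to analyze constrained MPC and give an example in which they fail. Failure of these bounds does not by itself tell us what an algorithm can achieve. The question is already relevant to the first benchmark of [1], a double integrator with box-constrained inputs. Can the guarantee be extended to such plants, and if not, what replaces it?

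The online control results closest in aim do not answer this. Fast regret rates against linear controllers [5] and general policy classes [6] assume unconstrained inputs. The competitive bounds of [7] allow input constraints, but concern certainty-equivalence MPC under parametric mismatch. The plants considered here can be stabilized by bounded feedback when there is no disturbance [8], but stability gives no comparison with the offline optimum.

The closest lower bounds concern a single integrator. Badiei, Li and Wierman [9] study online optimization with ramp constraints and lookahead. They obtain the asymptotically optimal competitive difference within a class of forward-looking algorithms. Feldkord and Meyer auf der Heide [10] prove an $\Omega(\sqrt T)$ competitive ratio for a speed-limited server with distance costs. They obtain bounded ratios by giving the online server extra speed or by restricting the requests. Their adversary first gains a lead and then moves at full speed, and our lower bounds build on that idea.

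**Contributions.** We consider stabilizable plants of spectral radius one whose disturbance can overload the actuator.

First, we prove the two inequalities in the abstract for all such plants and all policies, including randomized ones (Theorem 2). Bounded consistency therefore needs a window $k=\Omega(T)$. It also forces robustness of order $T^{2d}$, the worst order that any policy can have.

Second, we match these bounds for plants in chain form whose critical eigenvalues are roots of unity (Theorem 1 and Corollary 1; the terms are defined in Section II). This class includes all integrator chains. The input set may be any convex body around the origin, and the controller needs no extra actuator authority. The optimal competitive ratio in this class is $\Theta(T^\nu)$, where
$$\nu:=\frac{2d(2d-1)}{2d+1}=2d-2+\frac{2}{2d+1}.$$

Third, we show that the exponent depends on the arithmetic of the spectrum. For single-input plants with $d\ge2$, robustness $O(T^\nu)$ is achievable if and only if the critical eigenvalues are roots of unity (Theorems 1 and 3).

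Section V applies these results to the benchmark of [1]. It shows that the regularity hypotheses of [1, Thm. 2] are insufficient if they are imposed only on the $k$-step MPC problem.

**Notation.** Let $[T]:=\{0,\dots,T-1\}$. For a sequence of vectors, $\|g\|_1:=\sum_t\|g_t\|$ and $\|g\|_2^2:=\sum_t\|g_t\|^2$. Input, state and disturbance sequences are zero at negative times. A scalar sequence multiplies a vector sequence pointwise. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend on the plant, the costs and the constraint sets, but not on $T$, $k$, the block length $L$ or the instance.

| Setting | Source | Result |
|---|---|---|
| Decaying perturbation bounds | [1] | Robustness $O(1)$ |
| Speed-limited server, distance costs | [10] | Competitive ratio $\Omega(\sqrt T)$ |
| Saturated LQC, Assumptions 1 and 4 | **Theorem 2** | $\alpha^2\beta^{2d-1}\gtrsim T^{2d(2d-1)}$, and a window bound |
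| Saturated LQC, Assumptions 1–4 | **Corollary 1** | Both bounds tight; optimal ratio $\Theta(T^\nu)$ |
| Assumptions 1 and 4, one input, one critical pair, badly approximable angle | **Theorem 3** | Optimal ratio $\Theta(T^{2d-4/3})$ |

*Table I. Earlier guarantees and the results of this paper.*

## II. Preliminaries and Problem Formulation

Consider the system
$$x_{t+1}=Ax_t+Bu_t+\phi^\star_t,\qquad x_0=0,\quad u_t\in\mathsf U,\quad \phi_t^\star\in\Phi,\quad t\in[T].\tag{1}$$
The set $\mathsf U\subset\mathbb R^m$ is compact and convex, with $0$ in its interior. The set $\Phi\subset\mathbb R^n$ is compact and convex, contains $0$, and has diameter $\gamma$. For positive definite $Q,R,P$, the cost of an input sequence $u$ under a disturbance sequence $w$ is
$$J(u;w):=\sum_{t\in[T]}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)+x_T^\top Px_T .$$
Let $u^\star$ minimize $J(\cdot\,;\phi^\star)$ over $\mathsf U^T$, with value $J^\star$. The first assumption is in force throughout.

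**Assumption 1 (Marginal Modes).** The pair $(A,B)$ is stabilizable and $A$ has spectral radius one.

Let $d$ be the largest size of a Jordan block whose eigenvalue has modulus one. We call such an eigenvalue *critical* if it has a block of size $d$. The next two assumptions are used only for upper bounds.

**Assumption 2 (Chain Form).** In suitable complex coordinates, the undisturbed system splits into a Schur stable part and chains
$$z^{(1)}_{t+1}=\mu z^{(1)}_t+c\,u_t,\qquad z^{(j)}_{t+1}=\mu z^{(j)}_t+z^{(j-1)}_t\quad(j\ge2).$$
Each chain has its own $|\mu|=1$, its own row vector $c$, and length at most $d$.

This holds for every $B$ when $d=1$. It also holds whenever $m=1$. Indeed, let $B_\mu$ be the component of $B$ in the generalized eigenspace of $\mu$. By stabilizability, the vectors $B_\mu,(A-\mu I)B_\mu,\dots$ give a basis of that space, in which the system has the stated form. Direct sums of single-input plants are therefore covered as well, even when $\mathsf U$ and the costs couple the axes.

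**Assumption 3 (Periodicity).** There is an integer $q_0\ge1$ such that $\mu^{q_0}=1$ for every critical $\mu$.

The last assumption is used only for lower bounds.

**Assumption 4 (Overload).** For some $\eta>0$, we have $\Phi\supseteq-(1+\eta)B\mathsf U$.

Some condition of this kind is needed. If $\Phi$ is small enough, a stabilizing linear feedback never saturates and is $O(1)$-competitive.

### A. Preliminaries: Trajectories and the Unconstrained Regulator

We regard a trajectory $(x,u)$ as a vector whose squared norm $\|(x,u)\|_J^2$ is its cost. This Euclidean norm is equivalent to the $\ell_2$ norm, uniformly in $T$. Let $\Gamma g$ be the trajectory produced by the input $g$ with no disturbance. Two trajectories with the same disturbance differ by $\Gamma(u-u')$, so
$$J(u;w)\le2J(u';w)+2\|\Gamma(u-u')\|_J^2,\qquad \|\Gamma(u-u')\|_J^2\le2J(u;w)+2J(u';w).\tag{2}$$
Since $\|A^t\|\lesssim(1+t)^{d-1}$,
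$$\|\Gamma g\|_J\lesssim T^{d-1/2}\|g\|_1.\tag{3}$$

Fix $K$ such that $F:=A-BK$ is Schur stable. The unconstrained regulator uses the input
$$r(w)_t:=-K\sum_{\tau<t}F^{t-1-\tau}w_\tau ,$$
and its cost is $O(\|w\|_2^2)$. Every trajectory satisfies $w_t=x_{t+1}-Ax_t-Bu_t$, which gives $\|w\|_2^2\lesssim J(u;w)$. With (2), we obtain for all $u$ and $w$
$$\|r(w)\|_2\lesssim\|w\|_2,\qquad\|\Gamma(r(w)-u)\|_J^2\lesssim J(u;w).\tag{4}$$

### B. Problem Formulation

We use the information model of [1], with $1\le k\le T$. At time $t$ the policy knows $\phi^\star_\tau$ for $\tau<t$. It receives predictions $\phi_{\tau|t}\in\Phi$ for $t\le\tau<\min\{t+k,T\}$ and may remember earlier ones. Put $\varepsilon_{\tau|t}:=\phi^\star_\tau-\phi_{\tau|t}$ and $\|\boldsymbol\varepsilon\|^2:=\sum_{t,\tau}\|\varepsilon_{\tau|t}\|^2$.

An *instance* consists of the disturbances and all predictions. Writing $J(\pi)$ for the expected cost of a policy $\pi$, define
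$$\mathsf{Con}(\pi):=\sup_{\text{instances with }\boldsymbol\varepsilon=0}\frac{J(\pi)}{J^\star+T},\qquad \mathsf{Rob}(\pi):=\sup_{\text{all instances}}\frac{J(\pi)}{J^\star+T}.$$
The term $T$ corresponds to the regime $J^\star=\Omega(T)$ of [1]. Without it, a single reaction to a false alarm when $\phi^\star=0$ would give an infinite ratio. Including it only strengthens our lower bounds. We call $\pi$ *$\beta$-competitive* if $J(\pi)\le\beta J^\star$ on every instance.

Every policy has $\|x_t\|\lesssim T^d$, and hence $\mathsf{Rob}(\pi)\lesssim T^{2d}$. Randomization does not help. The mean input of a randomized policy is a feasible, causal function of the instance, and by Jensen's inequality it costs no more.

## III. Learning-Augmented Control under Saturation

Our controller tries to reproduce the trajectory of the unconstrained regulator, as in anti-windup design [11]. It averages overlapping plans, as in Averaging Fixed Horizon Control [12]. Each plan greedily corrects the accumulated discrepancy, in the spirit of extremal aiming [13] and greedy quantization [14]. The optimal rate comes from using smooth averaging weights and measuring the discrepancy over the whole horizon.

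### A. Tapered Projection and Sensitivity Analysis

Fix a smooth nonincreasing function $X:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Given an integer $1\le L\le T$, let $N:=\lfloor(T-1)/L\rfloor$ and define
$$X_{-1}:=0,\qquad X_b(t):=X(t/L-b),\qquad\chi_b:=X_b-X_{b-1}\qquad(0\le b\le N).$$
On $[T]$, the weight $\chi_b$ is nonnegative and supported in $[bL,(b+2)L)$.

> **Procedure 1: Tapered Projection (TP).** Set $v^{-1}:=0$. At time $bL$, for $b=0,\dots,N$:
>
> 1. Let $w^b$ equal the true disturbance before $bL$, the current predictions on $[bL,(b+2)L)$, and zero afterwards.
> 2. Choose $a^b\in\arg\min_{a\in\mathsf U^T}\big\|\Gamma\big(v^{b-1}+\chi_ba-X_b\,r(w^b)\big)\big\|_J$.
> 3. Set $v^b:=v^{b-1}+\chi_ba^b$, and output $v^b_t$ for $bL\le t<(b+1)L$.

Step 2 is a convex program in at most $2Lm$ variables and needs $2L$ predictions. By convexity, $v^b_t\in X_b(t)\mathsf U\subseteq\mathsf U$, so the outputs are feasible. Later steps do not alter inputs that have already been output, so the complete output is $v^N$. Note also that $X_N=1$ on $[T]$.

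Let $\Pi_b$ set all entries of a trajectory before time $bL$ to zero. This is an orthogonal projection for $\|\cdot\|_J$. Our sensitivity estimate bounds the effect of switching an input off smoothly.

**Lemma 1.** Under Assumptions 1 and 2, every input sequence $g$ satisfies
$$\sum_{b=0}^N\|\Pi_b\Gamma(X_bg)\|_J^2\lesssim(T/L)^{2d-1}\|\Gamma g\|_J^2 .$$

Let $E_b$ be the sum of the squared errors of the predictions used at time $bL$. Because Step 2 is a projection, the errors of different blocks add in squares. This gives the following bound.

**Lemma 2.** Under Assumptions 1 and 2, run TP on a disturbance $w$. For every $u'\in\mathsf U^T$ and every $0\le b\le N$,
$$\|\Gamma(v^b-X_bu')\|_J^2\lesssim(T/L)^{2d-1}J(u';w)+T^{2d-1}L\sum_{i\le b}E_i .$$

The proofs are in Appendices A and B.

### B. Delay as a Substitute for Prediction

A delayed copy of the disturbance can be predicted exactly. An *averaged delay* is an operator
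$$(Dw)_t:=\sum_{\ell=2L}^{\ell_{\max}}\omega_\ell\,w_{t-\ell},\qquad\omega_\ell\ge0,\quad\sum_\ell\omega_\ell=1.$$
At time $bL$, the sequence $D\phi^\star$ is known at all times before $(b+2)L$. We can therefore run TP on it with no prediction error. Denote the iterates by $\tilde v^b$, and let $\tilde\pi_{L,D}$ be the prediction-free policy that applies $\tilde v^N$ to the real plant.

The price depends on the length of the delay and on its phase at the critical eigenvalues:
$$\operatorname{lag}(D):=\ell_{\max}+T\max_{\mu\text{ critical}}\Big|1-\sum_\ell\omega_\ell\mu^{-\ell}\Big| .$$

**Lemma 3.** Under Assumptions 1 and 2, for every $0\le b\le N$,
$$\|\Gamma(\tilde v^b-X_bu^\star)\|_J^2\lesssim(T/L)^{2d-1}J^\star+\operatorname{lag}(D)^2\,T^{2d-1}.\tag{5}$$
Moreover,
$$J(\tilde\pi_{L,D})\lesssim\big((T/L)^{2d-1}+\operatorname{lag}(D)^2\,T^{2d-2}\big)J^\star.\tag{6}$$

The proof is in Appendix C. Under Assumption 3, let $D_L$ be the pure delay by $2q_0L$ steps. Then $\operatorname{lag}(D_L)=2q_0L$.

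### C. Algorithm Description

The policy $\pi_L$ runs both versions of TP and chooses between them with a binary confidence parameter. The threshold rule follows [2], with the delayed error feedback of [1].

> **Algorithm 1: The policy $\pi_L$, for $2L\le k$.** At time $bL$, for $b=0,\dots,N$:
>
> 1. Update $v^b$ by TP, using the untrusted predictions.
> 2. Update $\tilde v^b$ by TP, using $D_L\phi^\star$.
> 3. Set $\lambda_b:=1$ if $\sum_{i\le b-2}E_i\le L$, and $\lambda_b:=0$ otherwise.
> 4. Apply $u_t:=\lambda_bv^b_t+(1-\lambda_b)\tilde v^b_t$ for $bL\le t<(b+1)L$.

Here $E_i$ refers to the untrusted predictions. Step 3 is causal because $E_i$ is known at time $(i+2)L$.

## IV. Main Results

We first bound the cost of these policies and then prove the matching lower bound. Finally, we show what changes without Assumption 3.

### A. Competitive Control Guarantee

**Theorem 1.** Suppose Assumptions 1–3 hold.

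(a) For every integer $L\ge1$ with $2L\le k$,
$$J(\pi_L)\lesssim(T/L)^{2d-1}J^\star+T^{2d-1}L\min\{\|\boldsymbol\varepsilon\|^2,L\}.$$
In particular, $\mathsf{Con}(\pi_L)\lesssim(T/L)^{2d-1}$ and $\mathsf{Rob}(\pi_L)\lesssim(T/L)^{2d-1}+L^2T^{2d-2}$.

(b) For $L=\lceil T^{1/(2d+1)}\rceil$, the prediction-free policy $\tilde\pi_{L,D_L}$ is $O(T^\nu)$-competitive.

The block length sets the degree of trust. A larger $L$ lets the controller prepare earlier for a predicted overload, and it increases the damage when the prediction is false.

*Proof.* Part (b) follows from (6), since both terms there are $O(T^\nu)$.

For (a), note that $E_i\le2L\gamma^2$ for each $i$, and that $\sum_iE_i\le\|\boldsymbol\varepsilon\|^2$. Hence
$$\lambda_b=1\quad\Longrightarrow\quad\sum_{i\le b}E_i\le\min\{\|\boldsymbol\varepsilon\|^2,(1+4\gamma^2)L\}.\tag{7}$$
If $\lambda_N=1$, then $u=v^N$, and the claim follows from Lemma 2, (7) and (2).

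Otherwise $\|\boldsymbol\varepsilon\|^2>L$. Let $b$ be the last index with $\lambda_b=1$. The applied input agrees with $v^b+\tilde v^N-\tilde v^b$ outside $[(b+1)L,(b+2)L)$, and both sequences are bounded. Thus
$$u-u^\star=(v^b-X_bu^\star)+(\tilde v^N-u^\star)-(\tilde v^b-X_bu^\star)+g,\qquad\|g\|_1\lesssim L .$$
Apply Lemma 2 and (7) to the first term, (5) to the next two, and (3) to the last. This gives
$$\|\Gamma(u-u^\star)\|_J^2\lesssim(T/L)^{2d-1}J^\star+L^2T^{2d-1},$$
and (2) completes the proof. ∎

### B. Impossibility Result

**Theorem 2.** Suppose Assumptions 1 and 4 hold, and let $1\le\alpha\le\beta$. If a policy has $\mathsf{Con}(\pi)\le\alpha$ and $\mathsf{Rob}(\pi)\le\beta$, then
$$\alpha\gtrsim\Big(\frac{T}{\max\{k,T^{1/(2d+1)}\}}\Big)^{2d-1}\qquad\text{and}\qquad\alpha^2\beta^{2d-1}\gtrsim T^{2d(2d-1)}.\tag{8}$$

The proof tracks one scalar quantity. Fix a critical $\mu$ and a left Jordan chain of row vectors
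$$p_1A=\mu p_1,\qquad p_jA=\mu p_j+p_{j-1}\quad(2\le j\le d),$$
chosen real if $\mu$ is real. Stabilizability gives $p_1B\ne0$. Put $s_t:=\operatorname{Re}(\mu^{-t}p_1B)$, and define the *lead* of $u'$ over $u$ by
$$H_t(u',u):=\sum_{\tau<t}s_\tau(u'_\tau-u_\tau).$$
Let $u_t^\pm$ maximize $\pm s_tu$ over $u\in\mathsf U$. While $u'$ follows $u^\pm$, the quantity $\pm H_t(u',u)$ is nondecreasing for every feasible $u$. A lead gained by $u'$ can then never be recovered.

We have $\|s_t\|+\|s_{t+1}\|\gtrsim1$. This is clear for real $\mu$. For nonreal $\mu$, it holds because $z\mapsto|\operatorname{Re}z|+|\operatorname{Re}(\mu^{-1}z)|$ is a norm on the real plane $\mathbb C$. Since $\mathsf U$ contains a ball around $0$, there is $c_0>0$ with
$$\pm\sum_{t<L}s_tu^\pm_t\ge c_0L\qquad(L\ge2).\tag{9}$$

The next two lemmas are proved in Appendices D and E. The first says that a lasting lead is expensive. The second says that a suitable disturbance makes it cheap to acquire one.

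**Lemma 4.** There are constants $h_0,T_0$ with the following property. Let $T\ge T_0$, $h\ge h_0$ and $u,u'\in\mathsf U^T$. Suppose that, for a fixed sign, $\pm H_t(u',u)\ge h$ for all $T/2\le t\le T$. Then, for every $w$,
$$J(u;w)+J(u';w)\gtrsim h^2T^{2d-1}.$$
The constants are unchanged if all $p_j$ are multiplied by the same number of modulus one.

**Lemma 5.** Under Assumptions 1 and 4, for each $L\ge1$ and each sign there is $w^{\pm,L}\in\Phi^T$ that vanishes before time $L$ and satisfies $J(u^\pm;w^{\pm,L})\lesssim L^{2d+1}+T$.

*Proof of Theorem 2.* We may assume that $\pi$ is deterministic. Since $\alpha,\beta\ge1$, we may also assume that $T$ is large. Put $L_0:=\lceil T^{1/(2d+1)}\rceil$.

Let $u$ be the policy's input on an instance, and suppose that Lemma 4 applies with a comparator $u'$. As $J^\star\le J(u';\phi^\star)$, we get
$$h^2T^{2d-1}\lesssim\beta\,\big(J(u';\phi^\star)+T\big).\tag{10}$$
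If the predictions are exact, (10) holds with $\alpha$ in place of $\beta$.

*The window bound.* Let $L:=\max\{k,L_0\}$. The claim is trivial if $L>T/2$. Otherwise consider the disturbances $w^{+,2L}$ and $w^{-,2L}$, both with exact predictions. Before time $L$ the policy sees only zeros, so its first $L$ inputs are the same in both instances. By (9),
$$H_L(u^+,u)-H_L(u^-,u)\ge2c_0L .$$
For one of the signs, therefore, $\pm H_L(u^\pm,u)\ge c_0L$. In the corresponding instance this lead persists. Now (10) and Lemma 5 give $L^2T^{2d-1}\lesssim\alpha L^{2d+1}$, which is the first inequality of (8).

*The trade-off.* Fix an integer $L$ with $L_0\le L\le T/2$, and consider two instances.

- In the first, the disturbance is $w^{+,L}$ and the predictions are exact.
- In the second, the predictions issued before time $L$ are those of the first instance, and later ones are exact. The disturbance is $-Bu'$, where $u'_t=0$ for $t<L$ and $u'_t=u_t^-$ afterwards. The input $u'$ keeps the state at zero and costs $O(T)$.

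The first $L$ inputs of the policy agree in the two instances. Put $y:=\sum_{t<L}s_tu_t$. If $y\le c_0L/2$, then $H_t(u^+,u)\ge c_0L/2$ for all $t\ge L$ in the first instance. Otherwise $-H_t(u',u)\ge y>c_0L/2$ for all $t\ge L$ in the second. By (10), there is a constant $c\in(0,1]$ such that
$$\alpha\ge c\,(T/L)^{2d-1}\qquad\text{or}\qquad\beta\ge c\,L^2T^{2d-2}.\tag{11}$$

Set $\Lambda:=T(c/\alpha)^{1/(2d-1)}\le T$ and $L:=\lfloor\Lambda/2\rfloor$. If $L\ge L_0$, the first alternative in (11) fails. Then $\beta\gtrsim T^{2d}\alpha^{-2/(2d-1)}$, as required. If $L<L_0$, then $\Lambda\lesssim L_0$ and so $\alpha\gtrsim T^\nu$. In this case $\alpha^2\beta^{2d-1}\ge\alpha^{2d+1}\gtrsim T^{2d(2d-1)}$. ∎

Together, the two theorems determine the frontier.

**Corollary 1.** Suppose Assumptions 1–4 hold, and let $1\le\alpha\le\beta$.

(a) Conditions (8) are necessary for consistency $\alpha$ and robustness $\beta$. Conversely, if they hold with $\ge$ in place of $\gtrsim$, some deterministic policy has $\mathsf{Con}\lesssim\alpha$ and $\mathsf{Rob}\lesssim\beta$.

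(b) For every $k$, the optimal robustness and the optimal competitive ratio are both $\Theta(T^\nu)$.

*Proof.* Necessity is Theorem 2. For the converse, use Theorem 1(b) if $\alpha\ge T^\nu$. Otherwise $\Lambda:=T\alpha^{-1/(2d-1)}$ exceeds $T^{1/(2d+1)}\ge1$. The first condition then gives $\Lambda\le k$, and so $k\ge2$. Take $L:=\max\{1,\lfloor\Lambda/2\rfloor\}$, so that $2L\le k$ and $L\asymp\Lambda$. Theorem 1(a) yields $\mathsf{Con}\lesssim\alpha$ and
$$\mathsf{Rob}\lesssim\alpha+T^{2d}\alpha^{-2/(2d-1)}\le2\beta.$$
For (b), combine Theorem 1(b) with Theorem 2 at $\alpha=\beta$. ∎

In particular, for these plants a window $k\le T^{1/(2d+1)}$ does not improve the worst-case order at all, even when its predictions are guaranteed to be exact.

### C. Irrational Frequencies

Let $\vartheta$ be irrational and fix $M\ge2$. Call a horizon $T$ *admissible* if $2q^3\le T\le Mq^3$ for the denominator $q$ of some continued-fraction convergent of $\vartheta$. There are always infinitely many admissible horizons. If $\vartheta$ is badly approximable, consecutive denominators have bounded ratio, so all large $T$ are admissible for a suitable $M$. Constants in this subsection may depend on $M$.

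**Theorem 3.** Let $m=1$, and suppose Assumptions 1 and 4 hold. Suppose that $\mu=e^{2\pi i\vartheta}$ is critical and $\vartheta$ is irrational. For all large admissible $T$ and all $k$:

(a) Every policy has $\mathsf{Rob}(\pi)\gtrsim T^{2d-4/3}$.

(b) If $\mu$ and $\bar\mu$ are the only critical eigenvalues, some prediction-free policy is $O(T^{2d-4/3})$-competitive.

For $d\ge2$ we have $2d-4/3>\nu$. Assumption 3 is therefore necessary for robustness $O(T^\nu)$ in single-input plants with $d\ge2$. The adversary in (a) gains from moves nearly orthogonal to the current error, as in vector balancing games [15]. The irrational rotation keeps supplying such moves.

*Proof.* Let $a/q$ be the convergent, so that $\gcd(a,q)=1$ and $|\vartheta-a/q|\le q^{-2}$. Comparing $j\vartheta$ with $ja/q$ for $0\le j<q$ gives the following density property. Among any $q$ consecutive powers of $\mu$, one lies within angle $3\pi/q$ of any prescribed point of the unit circle.

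(a) Take $\pi$ deterministic and all predictions zero. Once $u_t$ is determined, the adversary chooses an endpoint $u'_t$ of the interval $\mathsf U$ and sets $\phi^\star_t:=-Bu'_t$. This defines a fixed instance with $J(u';\phi^\star)\lesssim T$.

Scale the Jordan chain so that $p_1B$ equals $2$ divided by the length of $\mathsf U$. Put
$$f_t:=p_1B(u'_t-u_t),\qquad z_t:=\sum_{\tau<t}\mu^{-\tau}f_\tau,\qquad\sigma_t:=\operatorname{Re}(\mu^tz_t).$$
The two available values of $f_t$ differ by $2$. One is nonnegative and the other nonpositive. Also
$$G_t:=|z_{t+1}|^2-|z_t|^2=2\sigma_tf_t+f_t^2 .$$
For $t<q^3$, the adversary plays as follows. If $|\sigma_t|\le1/4$, it chooses a value with $|f_t|\ge1$, and then $G_t\ge|f_t|/2\ge1/2$. Otherwise it chooses a value with $\sigma_tf_t\ge0$. In both cases
$$G_t\ge\tfrac12|z_{t+1}-z_t|.\tag{12}$$

Suppose $|z_{t_0}|\le q/100$. We claim that $|z|^2$ grows by at least $1/16$ during the next $q$ steps. If it did not, (12) would give $|z_t-z_{t_0}|<1/8$ throughout these steps. By density, one of them has $|\operatorname{Re}(\mu^tz_{t_0})|\le3\pi/100<1/8$. At that step $|\sigma_t|<1/4$, so $G_t\ge1/2$, a contradiction.

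Since $|z_t|$ is nondecreasing, applying the claim to $q^2$ consecutive windows gives $|z_{q^3}|\ge q/100$. Multiply the Jordan chain by a number of modulus one that makes $z_{q^3}$ positive. From then on, let $u'_t$ be the corresponding $u_t^+$. Then $H_t(u',u)\ge q/100$ for all $t\ge q^3$, and $q^3\le T/2$. Lemma 4 gives
$$J(\pi)+O(T)\gtrsim q^2T^{2d-1}\asymp T^{2d-1/3}.$$
As $J^\star\lesssim T$, this proves (a).

(b) Take $L=q$. By density, there are delays $\ell_1,\ell_2\in[2q,3q)$ such that the arguments of $\mu^{-\ell_1}$ and $\mu^{-\ell_2}$ lie in $[0,6\pi/q]$ and $[-6\pi/q,0]$, respectively. Some convex combination of these two numbers is real and at least $\cos(6\pi/q)$. The same weights give the same value at $\bar\mu$. The resulting averaged delay has $\operatorname{lag}(D)\lesssim q+T/q^2\lesssim T^{1/3}$.

Assumption 2 holds because $m=1$. By (6), the competitive ratio is $O(T^{2(2d-1)/3}+T^{2d-4/3})$, and the second exponent is at least the first for all $d\ge1$. ∎

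## V. Example: The Saturated Double Integrator

The tracking benchmark of [1, Sec. V-A] has
$$A=\begin{bmatrix}I_2&c_1I_2\\0&I_2\end{bmatrix},\quad B=\begin{bmatrix}0\\c_1I_2\end{bmatrix},\quad\mathsf U=[-10,10]^2,\quad Q=\operatorname{diag}(1,1,0,0),\quad R=I_2,$$
with $c_1>0$. Take any positive definite terminal weight, such as the Riccati solution, and any $\Phi$ satisfying Assumption 4. The plant is a direct sum of two single-input double integrators, so Assumptions 1–3 hold with $d=2$ and $\mu=1$.

The matrix $Q$ is only semidefinite. However, each velocity is a fixed linear combination of two consecutive positions and a disturbance. The cost $J_I$ with state weight $I_4$ therefore satisfies $J\le J_I\lesssim J+T$. Bounds on consistency and robustness that are at least one thus transfer between the two costs, up to constants. By Corollary 1, the attainable pairs $1\le\alpha\le\beta$ are described, up to constants, by
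$$\alpha\gtrsim\big(T/\max\{k,T^{1/5}\}\big)^3,\qquad\alpha^2\beta^3\gtrsim T^{12}.$$

| Consistency | Smallest sufficient window | Best robustness |
|---|---|---|
| $T^{12/5}$ | no predictions needed | $T^{12/5}$ |
| $T^{3/2}$ | $T^{1/2}$ | $T^3$ |
| $1$ | $T$ | $T^4$ |

*Table II. Three points on the frontier, up to constant factors.*

For fixed $k$, this plant also meets the hypotheses of [1, Thm. 2] as stated for the $k$-step MPC problem, with constants independent of $T$:

- The plant is stabilizable with bounded inputs [8], and the costs are smooth and convex.
- There are no state constraints and the input bounds do not involve the disturbance, so control invariance holds.
- Each dynamics constraint introduces a new state, and distinct active bounds involve distinct input coordinates. The active constraint gradients are therefore independent.
- The strong second-order condition follows from $R\succ0$ and $Q,P\succeq0$.
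- The KKT matrices depend only on the window length and the active set. There are finitely many of them and all are nonsingular, which gives the singular value bounds.

With horizon-free constants, the conclusion of that theorem would give $\mathsf{Rob}=O(1)$. We have shown that every policy has $\mathsf{Rob}\gtrsim T^{12/5}$. The explanation is that the proof in [1, App. A] also applies the perturbation bounds to the clairvoyant problem of length $T$. That use requires uniformity over all lengths up to $T$, which regularity of the $k$-step problem does not supply. The example does not bear on the unconstrained LQC bounds of [1], or on its simulations, which use one particular reference trajectory.

## VI. Conclusion

Under sustained saturation, an error in a marginal mode cannot be corrected. Preparing for a predicted overload and ignoring the prediction can then both have lasting costs. For plants in chain form whose critical eigenvalues are roots of unity, we determined the resulting consistency–robustness frontier up to constants for every prediction window. We also showed that irrational frequencies can change the optimal exponent.

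Several questions remain. Theorem 2 applies to multi-input plants outside chain form, but we have no matching upper bound for them. For irrational frequencies we determined only the optimal robustness and competitive ratio, and only for one input, one critical pair and admissible horizons. Finally, our hard instances hold the actuator at its limit for long periods. The frontier for disturbances that leave a fixed fraction of the actuator's authority unused on average is not settled here.

## Appendix

### A. Proof of Lemma 1

By equivalence of norms, we may treat the input, the stable part and each chain coordinate separately.

*Input.* Each time $t$ lies in at most two of the intervals $[bL,(b+2)L)$. The input entries therefore contribute at most $2\|g\|_2^2$.

*Stable part.* For some $\rho\in(0,1)$, Cauchy–Schwarz bounds the squared norm of the stable response to $X_bg$ at time $t$ by $O\big(\sum_{\tau<t}\rho^{t-\tau}X_b(\tau)\|g_\tau\|^2\big)$. Summing over $t\ge bL$ and over $b$ gives at most a constant times
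$$\sum_\tau\|g_\tau\|^2\sum_{b:\ bL>\tau-2L}\rho^{\max\{bL-\tau,0\}}\lesssim\|g\|_2^2 .$$

*Chains.* Define the commuting operators $(Sf)_t:=\sum_{0\le\tau<t}f_\tau$ and $(\bar Sf)_t:=\sum_{0\le\tau\le t}f_\tau$. For a sequence $Y$ on $\mathbb Z$, let $\nabla Y(t):=Y(t)-Y(t-1)$.

Consider coordinate $j\le d$ of a chain driven by $g$. Put $f_t:=\mu^{-t}c\,g_t$ and $\zeta_t:=\mu^{j-t}z_t^{(j)}$. The chain equations give $\zeta=S^jf$. Under the input $X_bg$, the corresponding sequence is $S^j(X_bf)$.

Summation by parts gives $S(Yf)=Y\,Sf-\bar S(\nabla Y\cdot Sf)$ for every $Y$. By induction on $j$,
$$S^j(X_bf)=\sum_{i=0}^j(-1)^i\binom ji\,\bar S^{\,i}\big(\nabla^iX_b\cdot\zeta\big).\tag{13}$$
Let $W_b:=[bL,(b+2)L+d]\cap[0,T]$ and $Z_b:=\sum_{t\in W_b}|\zeta_t|^2$. On times $t\ge bL$, the term $i=0$ of (13) has squared norm at most $Z_b$.

For $i\ge1$, the restriction of $\nabla^iX_b$ to $[0,T]$ is supported in $W_b$ and bounded by $L^{-i}\sup|X^{(i)}|$. Since $W_b$ contains $O(L)$ times, Cauchy–Schwarz gives $\|\nabla^iX_b\cdot\zeta\|_1^2\lesssim L^{1-2i}Z_b$. The kernel of $\bar S^{\,i}$ on $[0,T]$ is at most $(T+1)^{i-1}$. Hence
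$$\big\|\bar S^{\,i}(\nabla^iX_b\cdot\zeta)\big\|_2^2\lesssim(T/L)^{2i-1}Z_b\le(T/L)^{2d-1}Z_b .$$
Each time lies in at most $d+3$ of the sets $W_b$, so $\sum_bZ_b\lesssim\|\Gamma g\|_J^2$. Summing over $b$ and over the coordinates proves the lemma. ∎

### B. Proof of Lemma 2

Put $e_b:=\Gamma(v^b-X_bu')$, so that $e_{-1}=0$, and put $\delta_b:=\Gamma\big(X_b(r(w^b)-u')\big)$. Step 2 of TP makes $e_b$ the projection of $\delta_b$ onto the convex set
$$\big\{\Gamma(v^{b-1}+\chi_ba-X_bu'):a\in\mathsf U^T\big\}.$$
The choice $a=u'$ shows that this set contains $e_{b-1}$.

Let $f:=e_b-e_{b-1}=\Gamma(\chi_b(a^b-u'))$. This trajectory vanishes before time $bL$. The projection inequality therefore gives $\langle e_b,f\rangle_J\le\langle\delta_b,f\rangle_J=\langle\Pi_b\delta_b,f\rangle_J$. Consequently,
$$\|e_b\|_J^2-\|e_{b-1}\|_J^2=2\langle e_b,f\rangle_J-\|f\|_J^2\le\|\Pi_b\delta_b\|_J^2.\tag{14}$$

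With $g:=r(w)-u'$, write
$$\delta_b=\Gamma(X_bg)+\Gamma\big(X_b\,r(w^b-w)\big).$$
By causality, $X_b\,r(w^b-w)$ is supported in $[bL,(b+2)L)$ and depends only on the prediction errors in that interval. By (4) and Cauchy–Schwarz, its $\ell_1$ norm is $O(\sqrt{LE_b})$. Then (3) yields
$$\|\Pi_b\delta_b\|_J^2\lesssim\|\Pi_b\Gamma(X_bg)\|_J^2+T^{2d-1}LE_b .$$
Sum (14) over the blocks up to $b$, apply Lemma 1, and use $\|\Gamma g\|_J^2\lesssim J(u';w)$ from (4). ∎

### C. Proof of Lemma 3

We first show that every input $g$ satisfies
$$\|\Gamma(g-Dg)\|_J\lesssim\operatorname{lag}(D)\,T^{d-1}\|g\|_2.\tag{15}$$
The input entries contribute $O(\|g\|_2)$. In a Jordan basis, the entries of $A^t$ have the form $f(t)=\binom ti\mu^{t-i}$, extended by zero for $t<i$. By Young's convolution inequality, it suffices to prove
$$\sum_{t<T}|f(t)-(Df)(t)|\lesssim\operatorname{lag}(D)\,T^{d-1}.$$
If $|\mu|<1$ or $i\le d-2$, this follows from $\sum_{t<T}|f(t)|\lesssim T^{d-1}$.

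Otherwise $\mu$ is critical and $i=d-1$. Then $|f|$ is nondecreasing and at most $T^{d-1}$ on $[T]$, and
$$|f(t)-(Df)(t)|\le\Big|1-\sum_\ell\omega_\ell\mu^{-\ell}\Big|\,|f(t)|+\sum_\ell\omega_\ell\big(|f(t)|-|f(t-\ell)|\big).$$
On summing over $t<T$, the second term telescopes to at most $\ell_{\max}T^{d-1}$. The total is thus at most $\operatorname{lag}(D)T^{d-1}$, which proves (15).

The input $Du^\star$ is feasible because $\mathsf U$ is convex and contains $0$. Under the disturbance $D\phi^\star$, it produces an average of delayed copies of the optimal trajectory. Hence $J(Du^\star;D\phi^\star)\lesssim J^\star$. Now decompose
$$\tilde v^b-X_bu^\star=(\tilde v^b-X_bDu^\star)+\big(X_bDu^\star-D(X_bu^\star)\big)+(D-I)(X_bu^\star).$$
We bound the squared $J$-norm of the image of each term under $\Gamma$.

- By Lemma 2 with zero prediction error, the first term contributes $O((T/L)^{2d-1}J^\star)$.
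- The second term equals $\sum_\ell\omega_\ell(X_b(t)-X_b(t-\ell))u^\star_{t-\ell}$ at time $t$. Since $X_b$ is monotone, its $\ell_1$ norm is $O(\ell_{\max})$. By (3) it contributes $O(\ell_{\max}^2T^{2d-1})$. It vanishes when $b=N$.
- By (15), the third term contributes $O(\operatorname{lag}(D)^2T^{2d-2}\|u^\star\|_2^2)$.

Using $\|u^\star\|_2^2\lesssim T$ gives (5). Taking $b=N$, and using $\|u^\star\|_2^2\lesssim J^\star$ together with (2), gives (6). ∎

### D. Proof of Lemma 4

Exchanging $u$ and $u'$ if necessary, assume that the sign is positive. Let $\xi$ be the state part of $\Gamma(u'-u)$, and put $y^{(j)}_t:=\operatorname{Re}(\mu^{j-t}p_j\xi_t)$. Then $y_t^{(1)}=H_t(u',u)$. Since the inputs are bounded,
$$y^{(j)}_{t+1}-y^{(j)}_t=y_t^{(j-1)}+O(1)\qquad(2\le j\le d).$$
Let $W:=\lfloor T/(4d)\rfloor$ and $\Delta y_t:=y_{t+W}-y_t$. Summing the last display gives
$$\Delta y_t^{(j)}=\sum_{\tau=t}^{t+W-1}y_\tau^{(j-1)}+O(W).$$
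Apply $\Delta^{j-2}$ and use induction on $j$. There are constants $C_j$ such that
$$\Delta^{j-1}y^{(j)}_t\ge(h-C_j)W^{j-1}\qquad\text{whenever }T/2\le t\le T-(j-1)W .$$
For $h\ge2C_d$ and large $T$, it follows that $\Delta^{d-1}y_t^{(d)}\gtrsim hT^{d-1}$ on $[T/2,3T/4]$. Therefore
$$h^2T^{2d-1}\lesssim\sum_{T/2\le t\le3T/4}\big(\Delta^{d-1}y_t^{(d)}\big)^2\le4^{d-1}\sum_{t\le T}\big(y^{(d)}_t\big)^2\lesssim\|\Gamma(u'-u)\|_J^2 .$$
Now apply (2). The constants depend on the vectors $p_j$ only through their norms. ∎

### E. Proof of Lemma 5

Let $\mu_1,\dots,\mu_{n'}$ be the eigenvalues of modulus one, listed with algebraic multiplicity. For an integer $M_0$ to be chosen, define
$$\Psi(y):=\prod_{j=1}^{n'}\Big(1-\frac1{M_0}\sum_{i=1}^{M_0}(\mu_j^Ly)^i\Big)=\sum_{i\ge0}\psi_iy^i .$$
The coefficients are real, $\psi_0=1$, and the degree is at most $nM_0$. In each factor, the subtracted polynomial has coefficients of $\ell_1$ norm $1$ and $\ell_\infty$ norm $1/M_0$. Any nonempty product of these polynomials thus has coefficients of modulus at most $1/M_0$. Expanding $\Psi$ gives $|\psi_i|\le2^n/M_0$ for $i\ge1$.

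Choose $M_0$, independently of $L$, so large that $-\psi_i\mathsf U\subseteq\eta\mathsf U$ for all $i\ge1$. Define
$$g_{iL+\tau}:=\psi_i\,u^\pm_\tau\quad(i\ge0,\ 0\le\tau<L),\qquad w^{\pm,L}_t:=-B(u_t^\pm-g_t).$$
This disturbance vanishes for $t<L$. For $t\ge L$, we have $u^\pm_t-g_t\in\mathsf U+\eta\mathsf U=(1+\eta)\mathsf U$, so it lies in $\Phi$ by Assumption 4.

Under the input $u^\pm$, the state obeys $x_{t+1}=Ax_t+Bg_t$. Hence $\|x_t\|\lesssim L^d$ for $t\le(nM_0+1)L$. For later $t$,
$$x_t=\sum_i\psi_iA^{t-(i+1)L}x_L .$$
On the generalized eigenspace of $\mu_j$, the matrix acting on $x_L$ is $A^{t-L}\Psi(A^{-L})$. The factor of $\Psi(A^{-L})$ belonging to $\mu_j$ is nilpotent on that space, and it occurs at least as many times as the dimension of the space. This component of $x_t$ is therefore zero.

The stable component stays bounded because $g$ is bounded. Thus $\sum_t\|x_t\|^2\lesssim L^{2d+1}+T$, and the inputs cost $O(T)$. ∎
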